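# A Short Proof of the Error Bounds for Deep Quantile Regression under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the pre-training reweighted estimator of Feng, He, Jiao, Kang and Wang (2024), which fits a density ratio with one ReLU network and uses it to weight the quantile loss of a second. We give a short proof of their main error bound, including the approximation and entropy estimates on which it rests. A pointwise inequality removes the estimated weights from the empirical risk before any probabilistic argument is made. One exponential moment bound then controls both stages. The approximating network uses a fixed number of multiplications and needs no correction near cell boundaries. The bound improves the original by a factor of the supremum of the density ratio in each term, and the same proof covers truncated ratios.

**Keywords:** Covariate shift, density ratio estimation, non-asymptotic error bounds, quantile regression, ReLU networks

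## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) describes how a chosen quantile of the response depends on the covariates, without moment conditions on the noise. When the quantile function is $\zeta$-Hölder on $[0,1]^d$, ReLU networks estimate it with squared error of order $n^{-2\zeta/(d+2\zeta)}$, up to logarithms (Padilla et al., 2022).

Under covariate shift, the error is measured with a covariate distribution other than the one that produced the training data. The usual response is to weight the loss by the ratio of the two densities (Shimodaira, 2000). This ratio can be fitted from unlabeled data by least squares (Kanamori et al., 2009). Feng et al. (2024) carry out both steps with ReLU networks. Their main result, Theorem 13, says that the rate above is retained when the ratio is smooth and bounded above and below, and the unlabeled sample is large enough. Their Theorem 16 is a counterpart for a truncated ratio.

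Their proof decomposes the error around a best approximating network and applies Bernstein's inequality to the loss multiplied by the estimated weights. This requires the weighted risk to grow quadratically around that network. The requirement is delicate, since the network need not minimize the risk and the weights need not be positive. Kengne and Mossa Ockegna (2026) extend the results to dependent data, keeping the decomposition and quoting an approximation theorem. Wang et al. (2026) study a related procedure for repeated measurements. For an unweighted estimator, Isaev et al. (2026) combine a Bernstein oracle inequality with the approximation theorem of Schmidt-Hieber (2020).

We prove the two-stage bound from Taylor's theorem and elementary inequalities. The simplifications are as follows.

(i) **The estimated weights are removed first.** We enclose the weighted loss between two losses with deterministic weights, up to a remainder that does not depend on the candidate function. Both are centered at the true quantile function. No decomposition around an approximant is needed, and the sign of the estimated weights is irrelevant.

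(ii) **One statistical estimate serves throughout.** A single exponential moment bound handles both stages, with or without truncation. It uses no symmetrization, localization or integration of tails.

(iii) **The approximation needs only a fixed number of products.** We expand all local Taylor polynomials in the same monomials and interpolate their coefficients with piecewise linear functions, which ReLU networks compute exactly. It then remains to evaluate one fixed polynomial.

### 1.1 Outlines

Sections 2 and 3 describe the model and the estimator. Section 4 states the results, compares them with the original ones, and gives the sources of the ideas used. Section 5 concludes. Appendix A contains all proofs.

### 1.2 Notations

We write $\sigma(t)=t_+=\max(t,0)$, and $\|\cdot\|_\infty$ is the supremum norm, taken over $[0,1]^d$ for functions. For i.i.d. observations $Z_1,\dots,Z_n$ with law $\mu$, put $\mu g=\int g\,d\mu$ and $\mu_ng=n^{-1}\sum_i g(Z_i)$.

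Constants in $\lesssim$, $\asymp$ and $\mathcal O$ may depend on $d$, the smoothness indices $\zeta,\alpha$, the constants $c,\bar c,C_1,\delta$ introduced below, and constants implicit in the hypotheses. Unless stated otherwise, they do not depend on $n,m,B,\Gamma,\Upsilon,H$ or $\xi$.

## 2. Preliminaries

### 2.1 Nonparametric Quantile Regression

Fix $\tau\in(0,1)$. The covariate $X$ takes values in $[0,1]^d$, and $F_x$ is the distribution function of the response $Y$ given $X=x$. The function $f_0$ to be estimated satisfies $F_x(f_0(x))=\tau$. The quantile loss $\rho_\tau(t)=t(\tau-\mathbf 1\{t<0\})$ is $1$-Lipschitz.

### 2.2 Covariate Shift

The source and target populations share the conditional laws $F_x$ and have covariate distributions $P$ and $Q$, respectively. We assume that $Q$ has a density $r:[0,1]^d\to[0,\infty)$ with respect to $P$. The error is measured in $L_2(Q)$.

We observe three independent i.i.d. samples: $(X_i,Y_i)_{i\le n}$ from the source population, $(X_i^P)_{i\le m}$ from $P$, and $(X_i^Q)_{i\le m}$ from $Q$. Throughout, $n,m\ge2$.

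## 3. Method

### 3.1 ReLU Networks and Hölder Class

A network of depth $L$ is a map $A_L\circ\sigma\circ\cdots\circ\sigma\circ A_0$, where the $A_j$ are affine and $\sigma$ acts on each coordinate. Its parameters are the matrix entries and biases of the $A_j$, and its size is the number of nonzero parameters.

Let $\mathcal F(\mathcal S,\mathcal D,\mathcal B,b)$ consist of the functions $[0,1]^d\to[-b,b]$ computed by networks of size at most $\mathcal S$ and depth at most $\mathcal D$, with parameters in $[-\mathcal B,\mathcal B]$. Here $\mathcal S$ and $\mathcal D$ are integers. For $1\le K\le n$ and $b\ge1$, we call this class **$(n,K,b)$-admissible** if

$$
C_0K\le\mathcal S\le C_1n,\qquad C_0\log n\le\mathcal D\le C_1\log n,\qquad C_0bK\le\mathcal B\le C_1bn .
$$

The constant $C_0=C_0(d,\zeta,\alpha)\ge d$ is fixed in the proof of Lemma 1, and $C_1$ is any larger constant. The lower bounds express the convention, also needed in Feng et al. (2024), that an architecture specified by orders of magnitude has large enough leading constants.

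For $\beta>0$, let $q=\lceil\beta\rceil-1$. The Hölder class $\mathcal H^\beta(H)$ consists of the functions on $[0,1]^d$ whose partial derivatives of order at most $q$ are bounded by $H$, and whose derivatives of order $q$ are $(\beta-q)$-Hölder with constant $H$ for the supremum norm.

### 3.2 Pre-training Reweighted Estimator

Fix $B\ge1$ and a truncation level $\xi\ge1$. Let $\mathcal M$ be $(n,K,B)$-admissible with size bound $\mathcal S$, and let $\mathcal U$ be $(m,K',\xi)$-admissible with size bound $\mathcal S'$. The two stages are

$$
\widehat r\in\arg\min_{u\in\mathcal U}\ \frac1m\sum_{i=1}^m\Big\{\frac12u(X_i^P)^2-u(X_i^Q)\Big\},\tag{1}
$$

$$
\widehat f\in\arg\min_{f\in\mathcal M}\ \frac1n\sum_{i=1}^n\widehat r(X_i)\,\rho_\tau\big(Y_i-f(X_i)\big).\tag{2}
$$

Both classes are compact in the supremum norm, and we take any measurable minimizers. These are the estimators (8)–(11) of Feng et al. (2024), with the residual written as $Y-f(X)$, as in their equation (3) and their proofs. We do not require $\widehat r\ge0$.

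## 4. Theoretical Analysis

**Assumption 1.** *We have $f_0\in\mathcal H^\zeta(B)$. There are constants $0<c\le1$ and $\bar c<\infty$ such that, for $P$-almost every $x$ and all $z\in\mathbb R$,*

$$
c\min(|z|,1)\le\big|F_x(f_0(x)+z)-\tau\big|\le\bar c\,|z| .
$$

These inequalities follow from Assumptions 2 and 3 of Feng et al. (2024). The upper bound comes from their bounded conditional density. The lower bound comes from their calibration condition at the single point $f_0(x)$ and the monotonicity of $F_x$.

**Assumption 2.** *We have $r\ge\Upsilon$ for some $\Upsilon\ge0$, and $v:=\min(r,\xi)$ belongs to $\mathcal H^\alpha(H)$ for some $1\le H\le\xi$.*

Since $\int r\,dP=1$, we have $\Upsilon\le1\le\xi$, and so $v\ge\Upsilon$. For a ratio bounded by $\Gamma$ we will take $\xi=H=\Gamma$, so that $v=r$.

### 4.1 Estimates for Error Terms

The first lemma bounds the approximation error.

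**Lemma 1.** *Let $\beta\in\{\zeta,\alpha\}$ and $f\in\mathcal H^\beta(H)$, with $1\le H\le b$. Every $(n,K,b)$-admissible class contains a function $f^*$ such that*

$$
0\le f^*-f\lesssim HK^{-\beta/d}\quad\text{on }[0,1]^d .
$$

The rate is not new; see Nagler (2026) for optimal results on fully connected networks. Our proof takes the squaring network and the use of local Taylor polynomials from Yarotsky (2017), and the simplicial hat function from Yarotsky (2018) and Yarotsky and Zhevnerchuk (2020). Computing coefficients before multiplying also underlies Kohler and Langer (2021) and Lu et al. (2021). Those constructions locate the cell containing the input and repair the output near cell boundaries. Interpolating coefficients in a common monomial basis avoids both steps.

The next two lemmas bound the statistical error.

**Lemma 2.** *Every $(n,K,b)$-admissible class with size bound $\mathcal S$ contains a $1/n$-net $\mathcal C$ for the supremum norm with $\log|\mathcal C|\lesssim\mathcal S\log n\log(bn)$.*

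**Lemma 3.** *Let $\mathcal F$ be such a class, and let $V>0$. Suppose that measurable functions $g_f$ of one observation satisfy, for all $f,f'\in\mathcal F$,*

$$
|g_f|\le V,\qquad|g_f-g_{f'}|\le V\|f-f'\|_\infty,\qquad\mu(g_f^2)\le V\mu g_f .
$$

*Then*

$$
\mathbb E\sup_{f\in\mathcal F}(\mu g_f-2\mu_ng_f)\lesssim\frac{V\mathcal S\log n\log(bn)}{n}.
$$

Both arguments are standard, and we give them in full. Lemma 2 discretizes the parameters as in Schmidt-Hieber (2020). Lemma 3 applies the exponential moment method (see van Erven et al., 2015) to the difference $\mu g-2\mu_ng$ used by Györfi et al. (2002) and Feng et al. (2024).

### 4.2 Error Bounds for the Pre-training Reweighted Estimator

**Theorem 4.** *Under Assumptions 1 and 2,*

$$
\begin{aligned}
\mathbb E\|\widehat f-f_0\|_{L_2(Q)}^2\lesssim{}&B^2\Big\{BK^{-2\zeta/d}+\frac{\xi\,\mathcal S\log n\log(Bn)}{n}+\int(r-\xi)_+\,dP\Big\}\\
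&+\frac{B^2}{\Upsilon+1/n}\Big\{H^2(K')^{-2\alpha/d}+\frac{\xi^2\mathcal S'(\log m)^2}{m}\Big\}.
\end{aligned}
$$

The error of $\widehat r$ enters quadratically because of Young's inequality. Feng et al. (2024) use that inequality on population risks, and related transfers of risk appear in Foster and Syrgkanis (2023) and van der Laan (2026). We apply it to each observation, which leaves no randomly weighted empirical process to analyze. That least squares over a truncated class targets the truncated ratio was also observed by Wang and Goel (2026).

For a bounded ratio we obtain the main theorem.

**Corollary 5.** *Suppose that Assumption 1 holds, $r\in\mathcal H^\alpha(\Gamma)$ and $r\ge\Upsilon>0$. Take*

$$
\xi=\Gamma,\qquad K=n^{\frac d{d+2\zeta}},\qquad K'=m^{\frac d{d+2\alpha}},\qquad\mathcal S\lesssim K\log n,\qquad\mathcal S'\lesssim K'\log m .
$$

*Then*

$$
\mathbb E\|\widehat f-f_0\|_{L_2(Q)}^2\lesssim B^2\big\{B+\Gamma(\log n)^2\log(Bn)\big\}\,n^{-\frac{2\zeta}{d+2\zeta}}+\frac{B^2\Gamma^2}{\Upsilon}\,m^{-\frac{2\alpha}{d+2\alpha}}(\log m)^3 .\tag{3}
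$$

*The second term may be omitted if $m\gtrsim(\Gamma/\Upsilon)^{\frac{d+2\alpha}{2\alpha}}\,n^{\frac{\zeta(d+2\alpha)}{\alpha(d+2\zeta)}}$.*

These hypotheses cover the assumptions and architectures of Theorems 12 and 13 of Feng et al. (2024), and the threshold for $m$ is theirs. Their Theorem 13 bounds the error by a constant times

$$
B^2\Gamma^2n^{-\frac{2\zeta}{d+2\zeta}}(\log n)^3+\frac{B^2\Gamma^3}{\Upsilon}\,m^{-\frac{2\alpha}{d+2\alpha}}(\log m)^3 .\tag{4}
$$

Since $\Gamma\ge1$, inequality (3) gives (4) for each fixed $B$ and all $n,m\ge2$, with a factor $\Gamma$ to spare in both terms. The constant is also independent of $B$ once $(\log n)^3\ge B$. Such a convention on $B$ is already implicit in (4): their Lemma 5 and Theorem 4 put a factor $B^4$ on the approximation term, where (3) has $B^3$.

A moment condition on $r$ is handled by another choice of parameters.

**Corollary 6.** *Suppose that Assumptions 1 and 2 hold with $\Upsilon>0$, and that $\Xi=\int r^{2+\delta}dP<\infty$ for some $\delta>0$. Put*

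$$
\epsilon_n=n^{-\frac{2\zeta}{d+(2+4/\delta)\zeta}},\qquad\eta_m=m^{-\frac{2\alpha}{d+(2+6/\delta)\alpha}} .
$$

*Take $K=\epsilon_n^{-d/(2\zeta)}$, $K'=\eta_m^{-d/(2\alpha)}$, $\mathcal S\lesssim K$, $\mathcal S'\lesssim K'$ and $\xi\asymp\min(\epsilon_n^{-1/\delta},\eta_m^{-1/\delta})$. Then*

$$
\mathbb E\|\widehat f-f_0\|_{L_2(Q)}^2\lesssim B^2(B+\Xi)\,\epsilon_n+\frac{B^2(H^2+\Xi)}{\Upsilon}\,\eta_m .\tag{5}
$$

*The radius $H$ can be chosen below a constant $H_r$ that depends only on $r,d,\alpha$, and not on $\xi$. Moreover, $\eta_m\lesssim\epsilon_n$ if $m\gtrsim n^{\frac{[\delta d+(6+2\delta)\alpha]\zeta}{[\delta d+(4+2\delta)\zeta]\alpha}}$.*

For fixed $B$ and $r$, this gives the rates of Theorem 16 of Feng et al. (2024) without their logarithmic factors. That theorem inherits its first-stage hypotheses from their Theorem 14. The two statements prescribe $\xi=\mathcal O(\epsilon_n^{-1/\delta})$ and $\xi=\mathcal O(\eta_m^{-1/\delta})$, and we have taken the largest order compatible with both. Their constant depends on $r$ at least through $\Xi$. Ours also depends on it through $H$, and we claim no uniformity over families of ratios with unbounded $H$.

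## 5. Conclusion and Discussion

The rate of the two-stage estimator follows from one network construction, one counting argument and one exponential moment bound. Because the estimated weights are removed pointwise, the second stage uses nothing about them except their $L_2(P)$ error and their independence from the labeled sample. The quantile loss enters only through its Lipschitz property and inequality (8) below. The argument therefore applies to other ratio estimators, and to other losses with these two properties.

## Appendix A. Proof of the Main Results

Section A.1 proves the three lemmas. Section A.2 proves Theorem 4 and its corollaries.

### A.1 Proof of the Estimates for Error Terms

#### A.1.1 Approximation Error

**Proof of Lemma 1.** Constants in this proof depend only on $d$ and $\beta$. We use the identities

$$
t=\sigma(t)-\sigma(-t),\qquad|t|=\sigma(t)+\sigma(-t),\qquad\max(t,t')=t+\sigma(t'-t).
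$$

The first carries a value through a layer with $\mathcal O(1)$ parameters. Inserting such a layer between two networks composes them, at most doubles their total size, and does not enlarge their parameters (as in Petersen and Voigtlaender, 2018). Networks of equal depth can be run in parallel, and their sizes add.

*Step 1: a fixed polynomial.* For $t_0\in[-1,1]$, set $t_{j+1}=|t_j|-2^{-j-1}$. Then $|t_j|\le2^{-j}$ and $t_j^2-t_{j+1}^2=2^{-j}|t_j|-4^{-j-1}$. Hence

$$
t_0^2-\sum_{j<L}\big(2^{-j}|t_j|-4^{-j-1}\big)=t_L^2\in[0,4^{-L}].
$$

A network with four units per layer computes this sum by storing the positive and negative parts of $t_j$ and of the partial sum. By rescaling and the identity $4tt'=(t+t')^2-(t-t')^2$, multiplication on any fixed bounded set is computed to accuracy $\mathcal O(4^{-L})$, with depth and size $\mathcal O(L)$ and parameters $\mathcal O(1)$.

The same holds for any fixed polynomial on a fixed bounded set. Indeed, it is evaluated by a fixed number of products and affine maps, each Lipschitz on bounded sets, and we choose the domain of each multiplication large enough to contain its perturbed inputs.

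*Step 2: an exact partition of unity.* The function

$$
\phi(z)=\sigma\big(1-\max(0,z_1,\dots,z_d)-\max(0,-z_1,\dots,-z_d)\big)
$$

is computed by a fixed network. It equals the length of $[0,1)\cap\bigcap_i[-z_i,1-z_i)$.

Let $N=\lceil K^{1/d}\rceil$ and $x\in[0,1]^d$, and let $\omega$ be uniform on $[0,1)$. Then $\phi(Nx-k)$ is the probability that the vector $(\lfloor Nx_i+\omega\rfloor)_{i\le d}$ equals $k$. (This is the rounding behind the extension of Lovász, 1983.) That vector lies in $\{0,\dots,N\}^d$, within distance one of $Nx$ in each coordinate. Thus the weights $\phi(Nx-k)$, for $k\in\{0,\dots,N\}^d$, are nonnegative, sum to one, and vanish unless $\|x-k/N\|_\infty\le1/N$.

*Step 3: interpolation of the coefficients.* Let $p_k$ be the Taylor polynomial of $f/H$ at $k/N$, of degree $q=\lceil\beta\rceil-1$. Expand it about the origin as $p_k(x)=\sum_{|s|\le q}a_{k,s}x^s$, where $s$ is a multi-index. Since $k/N\in[0,1]^d$, all $a_{k,s}$ are $\mathcal O(1)$. Define

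$$
a_s(x)=\sum_ka_{k,s}\,\phi(Nx-k).
$$

Taylor's theorem gives $|f(x)/H-p_k(x)|\lesssim\|x-k/N\|_\infty^\beta$. By Step 2,

$$
\Big|\frac{f(x)}H-\sum_{|s|\le q}a_s(x)\,x^s\Big|=\Big|\sum_k\phi(Nx-k)\Big(\frac{f(x)}H-p_k(x)\Big)\Big|\lesssim N^{-\beta}.
$$

The map $x\mapsto\big(x,(a_s(x))_{|s|\le q}\big)$ takes values in a fixed bounded set. It is computed exactly by a network of depth $\mathcal O(1)$ and size $\mathcal O(N^d)$, with parameters $\mathcal O(N)$. The expression $\sum_sa_sx^s$ is one fixed polynomial in its outputs. Applying Step 1 with $L=\lceil\beta\log_4(2N)\rceil$ gives a network $\psi$ with $\|\psi-f/H\|_\infty\le\varepsilon$, where $\varepsilon=\mathcal O(K^{-\beta/d})$.

Set $f^*=\min\{b,H(\psi+\varepsilon)\}$. Since $|f|\le b$, we have $f\le f^*\le f+2H\varepsilon$ and $|f^*|\le b$. The network for $f^*$ has size $\mathcal O(N^d+L)=\mathcal O(K)$, depth $\mathcal O(L)=\mathcal O(\log n)$ and parameters $\mathcal O(N+b)=\mathcal O(bK)$. Choose $C_0\ge d$ larger than these three implicit constants, for both values of $\beta$. ∎

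#### A.1.2 Statistical Error

**Proof of Lemma 2.** A hidden unit whose bias and incoming weights all vanish can be deleted, and at most $\mathcal S$ units remain. After padding with zero units, every hidden layer has width $\mathcal S\ge d$. A network of given depth then has at most $T=(\mathcal D+1)\mathcal S(\mathcal S+1)$ parameter positions.

Put $M=\mathcal B(\mathcal S+1)$. For inputs in $[0,1]^d$, the values in layer $j$ are bounded by $M^j$. Suppose that two networks of equal depth have parameters differing by at most $\varepsilon$. The largest difference $e_j$ between their values in layer $j$ satisfies

$$
e_0=0,\qquad e_{j+1}\le Me_j+\varepsilon M^{j+1}.
$$

Hence $e_j\le j\varepsilon M^j\le\varepsilon(2M)^j$. With $\varepsilon=n^{-1}(2M)^{-\mathcal D-1}$, their outputs differ by at most $1/n$.

Divide $[-\mathcal B,\mathcal B]$ into $\lceil2\mathcal B/\varepsilon\rceil$ intervals of length at most $\varepsilon$. Describe a network by its depth, a list of $\mathcal S$ positions containing all its nonzero parameters (repetitions allowed), and the interval containing each listed parameter. Choose one member of the class for each description that occurs. This gives a $1/n$-net with

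$$
|\mathcal C|\le(\mathcal D+1)\big(T\lceil2\mathcal B/\varepsilon\rceil\big)^{\mathcal S}.
$$

The claim follows from $\mathcal D\lesssim\log n$ and $\log(2M)\lesssim\log(bn)$. ∎

**Proof of Lemma 3.** Since $e^{-t}\le1-t+t^2$ for $|t|\le1$,

$$
\mu\big(e^{-g_f/(2V)}\big)\le1-\frac{\mu g_f}{2V}+\frac{\mu(g_f^2)}{4V^2}\le1-\frac{\mu g_f}{4V}\le e^{-\mu g_f/(4V)} .
$$

By independence, $W_f=\mu g_f-2\mu_ng_f$ satisfies $\mathbb Ee^{nW_f/(4V)}\le1$. For the net of Lemma 2, Jensen's inequality gives

$$
\mathbb E\max_{f\in\mathcal C}W_f\le\frac{4V}n\log\sum_{f\in\mathcal C}\mathbb Ee^{nW_f/(4V)}\le\frac{4V\log|\mathcal C|}{n}.
$$

Passing from $\mathcal C$ to $\mathcal F$ adds at most $3V/n$. ∎

### A.2 Proof of the Error Bounds for the Pre-training Reweighted Estimator

#### A.2.1 The General Bound

**Proof of Theorem 4.** The squared error never exceeds $4B^2$, so the assertion is immediate if $\xi>m$. Assume that $\xi\le m$.

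*Step 1: the density ratio.* In this step an observation is a pair $(X^P,X^Q)$. For $u\in\mathcal U$, put

$$
g_u=\tfrac12(u^2-v^2)(X^P)-(u-v)(X^Q).
$$

By (1), $\widehat r$ minimizes $\mu_mg_u$. Since $dQ=r\,dP$,

$$
\mu g_u=\tfrac12I_u+J_u,\qquad I_u=\int(u-v)^2dP,\qquad J_u=\int(v-u)(r-v)\,dP .\tag{6}
$$

Wherever $r\ne v$, we have $r>v=\xi$, and so $0\le v-u\le2\xi$. Therefore $J_u\ge0$, and writing $r=v+(r-v)$ gives $\int(u-v)^2dQ\le\xi I_u+2\xi J_u$. It follows that

$$
\mu(g_u^2)\le2\xi^2I_u+2(\xi I_u+2\xi J_u)\le8\xi^2\mu g_u .
$$

Also $|g_u|\le3\xi^2$ and $|g_u-g_{u'}|\le2\xi\|u-u'\|_\infty$. Thus Lemma 3 applies with $V=8\xi^2$.

Let $u^*\in\mathcal U$ approximate $v$ as in Lemma 1. Since $v\le u^*\le\xi$, we have $u^*=v$ wherever $r\ne v$, so $J_{u^*}=0$. From (6) and $\mu_mg_{\widehat r}\le\mu_mg_{u^*}$ we obtain

$$
\tfrac12\mathbb E\|\widehat r-v\|_{L_2(P)}^2\le2\mu g_{u^*}+\mathbb E\sup_{u\in\mathcal U}(\mu g_u-2\mu_mg_u)\lesssim H^2(K')^{-2\alpha/d}+\frac{\xi^2\mathcal S'(\log m)^2}{m}.\tag{7}
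$$

*Step 2: the quantile loss.* From now on an observation is a source pair $(X,Y)$. For $f\in\mathcal M$, put

$$
\Delta_f=f-f_0,\qquad\ell_f=\rho_\tau(Y-f(X))-\rho_\tau(Y-f_0(X)),\qquad\lambda=\frac c{8B}.
$$

Then $|\ell_f|\le|\Delta_f|\le2B$. The Lipschitz function $a\mapsto\rho_\tau(y-a)$ has derivative $\mathbf 1\{y\le a\}-\tau$ almost everywhere, so Fubini's theorem gives

$$
\mathbb E[\ell_f\mid X=x]=\int_0^{\Delta_f(x)}\big\{F_x(f_0(x)+z)-\tau\big\}\,dz .
$$

The integrand has the sign of $z$. For $|z|\le2B$, Assumption 1 places its absolute value between $c|z|/(2B)$ and $\bar c|z|$. Hence

$$
2\lambda\Delta_f^2\le\mathbb E[\ell_f\mid X]\le\tfrac12\bar c\,\Delta_f^2 .\tag{8}
$$

*Step 3: removal of the estimated weights.* Let $\gamma=\Upsilon+1/n$, so that $\gamma\le v+1/n$. At every observation, Young's inequality gives

$$
|(\widehat r-v)\ell_f|\le\lambda\gamma\Delta_f^2+\frac{(\widehat r-v)^2}{4\lambda\gamma}\le\lambda v\Delta_f^2+R,\qquad R:=\frac{(\widehat r-v)^2}{4\lambda\gamma}+\frac{4\lambda B^2}{n}.
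$$

With $g_f^\pm=v(\ell_f\pm\lambda\Delta_f^2)$, this reads

$$
g_f^--R\le\widehat r\,\ell_f\le g_f^++R .
$$

Let $f^*\in\mathcal M$ approximate $f_0$ as in Lemma 1. By (2), $\widehat f$ minimizes $\mu_n(\widehat r\,\ell_f)$, and therefore

$$
\mu_ng^-_{\widehat f}\le\mu_ng^+_{f^*}+2\mu_nR .\tag{9}
$$

*Step 4: conclusion.* The functions $g_f^-$ do not involve $\widehat r$. By (8) and $\lambda B\le1/8$,

$$
\mu g_f^-\ge\lambda\int v\Delta_f^2\,dP,\qquad|g_f^-|\le2v|\Delta_f|\le4\xi B,\qquad|g_f^--g_{f'}^-|\le2\xi\|f-f'\|_\infty .
$$

In particular, $\mu\big((g_f^-)^2\big)\le4\xi\int v\Delta_f^2\,dP\le(4\xi/\lambda)\,\mu g_f^-$. So Lemma 3 applies with $V=4\xi/\lambda$. By (9),

$$
\lambda\,\mathbb E\int v\Delta_{\widehat f}^2\,dP\le2\mu g^+_{f^*}+4\,\mathbb E\mu_nR+\mathbb E\sup_{f\in\mathcal M}(\mu g_f^--2\mu_ng_f^-).
$$

By (8) and $\int v\,dP\le1$, the first term on the right is $\mathcal O(\|f^*-f_0\|_\infty^2)=\mathcal O(B^2K^{-2\zeta/d})$. Since $\widehat r$ is independent of the labeled sample, $\mathbb E\mu_nR=\mathbb E\int R\,dP$. Dividing by $\lambda$, and absorbing the term of order $B^2/n$ into the bound from Lemma 3, we get

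$$
\mathbb E\int v\Delta_{\widehat f}^2\,dP\lesssim B^3K^{-2\zeta/d}+\frac{B^2}{\gamma}\,\mathbb E\|\widehat r-v\|_{L_2(P)}^2+\frac{B^2\xi\,\mathcal S\log n\log(Bn)}{n}.
$$

Finally, $\|\Delta_{\widehat f}\|_{L_2(Q)}^2\le\int v\Delta_{\widehat f}^2\,dP+4B^2\int(r-\xi)_+\,dP$. Inserting (7) proves the theorem. ∎

#### A.2.2 The Uniformly Bounded Case

**Proof of Corollary 5.** Apply Theorem 4 with $H=\xi=\Gamma$. The integral of $(r-\xi)_+$ vanishes, and

$$
K^{-2\zeta/d}=K/n=n^{-\frac{2\zeta}{d+2\zeta}},\qquad(K')^{-2\alpha/d}=K'/m=m^{-\nu},\qquad\nu:=\frac{2\alpha}{d+2\alpha}.
$$

This gives (3).

For the last assertion we may assume $\Gamma\le n$, since otherwise the first term of (3) is already $\gtrsim B^2$. Then $\theta=\Gamma/(\Upsilon+1/n)\le n^2$. By Theorem 4, it suffices to show that

$$
\theta m^{-\nu}(\log m)^3\lesssim(K/n)(\log n)^3 .
$$

The condition on $m$ gives $\theta m^{-\nu}\lesssim K/n$, which settles the case $m\le n^{6/\nu}$. For larger $m$, the left side is $\lesssim n^2m^{-\nu/2}\le1/n\le K/n$. ∎

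#### A.2.3 The Bounded Moment Case

**Proof of Corollary 6.** The two approximation terms in Theorem 4 have $K^{-2\zeta/d}=\epsilon_n$ and $(K')^{-2\alpha/d}=\eta_m$. Also $K/n=\epsilon_n^{1+2/\delta}$ and $K'/m=\eta_m^{1+3/\delta}$, so

$$
\frac{\xi\,\mathcal S\log n\log(Bn)}n\lesssim\epsilon_n^{1+1/\delta}\log n\log(Bn)\lesssim B\epsilon_n,\qquad\frac{\xi^2\mathcal S'(\log m)^2}m\lesssim\eta_m^{1+1/\delta}(\log m)^2\lesssim\eta_m .
$$

Moreover, $\int(r-\xi)_+\,dP\le\Xi\,\xi^{-1-\delta}\lesssim\Xi(\epsilon_n+\eta_m)$. Since $\Upsilon\le1$, this proves (5). The stated condition on $m$ is a rearrangement of $\eta_m\lesssim\epsilon_n$.

It remains to find $H_r$. Call a level $\xi\ge1$ feasible if $\min(r,\xi)\in\mathcal H^\alpha(\xi)$, as Assumption 2 requires. The class $\mathcal H^\alpha(1)$ is equicontinuous, so there is a finite set $G\subset[0,1]^d$ such that $\sup g\le\max_Gg+1/2$ for every $g$ in it.

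If no feasible level exceeds $2\max_Gr$, take $H_r=2\max_Gr$. Otherwise fix a feasible $\xi_0>2\max_Gr$. Then

$$
\sup\min(r,\xi_0)\le\max_Gr+\xi_0/2<\xi_0 ,
$$

so $r=\min(r,\xi_0)\in\mathcal H^\alpha(\xi_0)$, and we take $H_r=\xi_0$. In both cases $\min(r,\xi)\in\mathcal H^\alpha(\min(\xi,H_r))$ for every feasible $\xi$. ∎
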